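# An equivalence theorem for single-call inertial projection methods for variational inequalities with quasi-monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear multi-step methods with constant coefficients that use one projection and one operator evaluation per iteration. The problems are Lipschitz variational inequalities with a dual solution in real Hilbert spaces. We call a method convergent if, for all small step sizes, its iterates are bounded and its increments are square summable, uniformly over the problem class. Under a nonresonance condition on the weights of past operator values, we characterize the convergent methods. For monotone problems, convergence is equivalent to stability at the zero operator together with one scalar inequality. For quasimonotone problems, exactly one more condition is needed: the evaluation point must be a convex combination of past projections. If a stable method violates this condition, then for every step size it has a nonconstant periodic orbit on a quasimonotone problem in $\mathbb R^3$. This applies to the projected reflected gradient method. We deduce exactly when inertia can replace the contraction step of the projection and contraction method: two inertial terms are the minimum with relaxation, and five without it. For convergent methods, we also prove weak convergence under additional standard hypotheses and, when all three conditions hold, a linear rate under strong pseudomonotonicity.

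**Keywords** Multi-step inertia · Single-call methods · Quasi-monotonicity · Variational inequality · Weak and linear convergence

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathcal F:H\to H$ is Lipschitz continuous. The problem $VI(\mathcal F,C)$ asks for $x\in C$ with

$$\langle \mathcal Fx,y-x\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$

Its solution set is $\mathcal S$. The dual (Minty) solution set is $\mathcal S_D=\{u\in C:\langle\mathcal Fy,y-u\rangle\ge0\ \forall y\in C\}$.

The iteration $x\mapsto P_C(x-\lambda\mathcal Fx)$ diverges even for a rotation of the plane. The methods of Korpelevich [7], Tseng [22] and He [5] correct it with a second evaluation of $\mathcal F$. For quasimonotone problems with $\mathcal S_D\ne\emptyset$, Okeke, Adamu, Kunene and Uzun Ozsahin [16] combined He's correction with relaxation and two-step inertia. With a shift of indices, their method reads as follows.

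**Algorithm 1.1**

$$\begin{cases}w_n=x_{n-1}+\theta(x_{n-1}-x_{n-2})+\delta(x_{n-2}-x_{n-3}),\\ y_n=P_C(w_n-\lambda_n\mathcal Fw_n),\\ d_n=w_n-y_n-\lambda_n(\mathcal Fw_n-\mathcal Fy_n),\\ x_n=w_n-\rho\beta\,\langle w_n-y_n,d_n\rangle\|d_n\|^{-2}d_n.\end{cases}$$

They were motivated by evidence that $\theta>0>\delta$ can help where one inertial term does not. Their analysis, however, rests on the contraction step. To see what the inertia contributes, one can delete that step and consider

$$y_n=P_C(w_n-\lambda\mathcal Fw_n),\qquad x_n=(1-\rho)w_n+\rho y_n.\tag{1.2}$$

This is a *single-call* method: it uses one projection and one evaluation per iteration. Three well-known single-call methods are the projected reflected gradient method of Malitsky [11],

$$y_n=P_C\big(y_{n-1}-\lambda\mathcal F(2y_{n-1}-y_{n-2})\big),\tag{1.3}$$

the forward-reflected-backward method of Malitsky and Tam [13],

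$$y_n=P_C\big(y_{n-1}-2\lambda\mathcal Fy_{n-1}+\lambda\mathcal Fy_{n-2}\big),\tag{1.4}$$

and the golden ratio algorithm [12],

$$y_n=P_C(x_{n-1}-\lambda\mathcal Fy_{n-1}),\qquad x_n=\big((\phi-1)y_n+x_{n-1}\big)/\phi.\tag{1.5}$$

All three converge for monotone problems with suitable parameters. Versions of (1.4) and (1.5) have been extended to quasimonotone problems and to problems with a dual solution [6, 12]. Soe, Tam and Vetrivel [20] identified $3$ as the sharp upper limit for $\phi$. For unconstrained games, unusual momentum coefficients can also replace the second evaluation [10, 19].

**Remark 1.2** These results treat one method at a time. They do not say which single-call methods converge, or whether convergence for monotone problems always extends to quasimonotone ones.

We answer both questions for a family containing (1.2)–(1.5) and their multi-step inertial variants. The family is specified in Assumption 3.1 and Algorithm 3.2, and "convergent" has the quantitative meaning of Definition 3.3.

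- We give necessary and sufficient conditions for convergence on monotone problems and on quasimonotone problems with $\mathcal S_D\neq\emptyset$ (Theorem 3.10). The two answers differ by one positivity condition.
- Every stable method that violates this condition cycles, for every step size, on a problem that is quasimonotone on all of $\mathbb R^3$. It also cycles on a problem that is strongly pseudomonotone on $C$ (Theorem 3.9). In particular, this is so for (1.3).
- Method (1.2), with any number of inertial terms, is convergent on quasimonotone problems exactly when its memory kernel is an aperiodic probability distribution whose standard deviation exceeds its mean. One inertial term never suffices. Two can, but only with relaxation and with $\theta>0>\delta$ (Example 5.1).

The form of the main theorem follows Dahlquist's theorem on linear multistep methods [3]; see [18] for that viewpoint in optimization. The sufficiency proof uses multipliers of Zames–Falb type [23] and a perturbation argument in the spirit of [15]. Such tools were applied to algorithms in [8, 24]. The duality between multipliers and nonconvergent orbits has precedents in [4, 21]. Testing the projection inequality at a later iterate is a device from [11].

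## 2 Preliminaries

**Definition 2.1** The operator $\mathcal F$ has the following properties on a set if the stated condition holds for all $x,y$ in that set:

1. *monotone*: $\langle\mathcal Fx-\mathcal Fy,x-y\rangle\ge0$;
2. *$\varrho$-strongly pseudomonotone*, where $\varrho>0$: $\langle\mathcal Fy,x-y\rangle\ge0$ implies $\langle\mathcal Fx,x-y\rangle\ge\varrho\|x-y\|^2$;
3. *pseudomonotone*: the same implication with $\varrho=0$;
4. *quasimonotone*: $\langle\mathcal Fy,x-y\rangle$ and $\langle\mathcal Fx,y-x\rangle$ are not both positive.

By continuity, $\mathcal S_D\subset\mathcal S$. Equality holds if $\mathcal F$ is pseudomonotone on $C$. A point $p\in C$ equals $P_Cx$ if and only if $\langle p-x,p-y\rangle\le0$ for all $y\in C$.

**Lemma 2.2** [17] *Let $K\subset H$ be nonempty. If $\lim\|x_n-u\|$ exists for every $u\in K$ and all weak cluster points of $\{x_n\}$ lie in $K$, then $\{x_n\}$ converges weakly to a point of $K$.*

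Let $\mathbb T$ be the unit circle. A real Laurent series $U(z)=\sum U_kz^k$ acts on sequences by $(Uf)_n=\sum U_kf_{n-k}$. We put $U^*(z)=U(1/z)$. For bilinear expressions in sequences $f,f'$, the sign $\simeq$ means equality up to $R_{n+1}-R_n$, where $R_n$ is a fixed finite linear combination of the products $\langle f_{n+i},f'_{n+j}\rangle$.

**Lemma 2.3** *Let $U,V$ be real Laurent polynomials.*

*(i) $\langle(Uf)_n,(Vf')_n\rangle\simeq\langle f_n,(U^*Vf')_n\rangle$.*

*(ii) If $\gamma\in\mathbb R$ and $\operatorname{Re}(\overline UV)\ge\gamma$ on $\mathbb T$, then $\langle(Uf)_n,(Vf)_n\rangle\simeq\gamma\|f_n\|^2+\|(Wf)_n\|^2$ for a real polynomial $W$.*

*Proof* For (i), shift the index in each monomial. For (ii), the Fejér–Riesz theorem gives $\frac12(U^*V+UV^*)-\gamma=W^*W$. Now apply (i) and the symmetry of the inner product. □

## 3 Main results

The following assumptions remain in force for the rest of the paper.

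**Assumption 3.1**

1. $\mathcal F$ is $L$-Lipschitz on $H$, and $\mathcal S_D\ne\emptyset$.
2. $Q,A,B,c$ are real polynomials that equal $1$ at $z=1$, and $A(0)=B(0)=0\ne Q(0)$.
3. (Nonresonance) $c$ has no zero on $\mathbb T$.

Item 3 is needed only for the counterexamples. It holds whenever $c=1$, that is, whenever past operator values are not reused.

**Algorithm 3.2** *General single-call projection method*

1. Put $d=\max\{\deg Q,\deg B,\deg A+\deg c\}$. Choose $\lambda>0$ and $x_{-d},\dots,x_0\in H$.
2. For $n\ge1$, compute
$$w_n=(Ax)_n,\qquad g_n=\lambda\mathcal Fw_n,\qquad y_n=P_C\big((Bx)_n-(cg)_n\big).$$
3. Solve $(Qx)_n=y_n$ for $x_n$.

We set $x_n=x_{-d}$ for $n<-d$. For $n\le0$ we define $w_n=(Ax)_n$, $g_n=\lambda\mathcal Fw_n$ and $y_n=(Qx)_n$. Write

$$v_n=x_n-x_{n-1},\quad q=\frac{Q-B}{1-z},\quad a=\frac AQ=\sum_{k\ge1}a_kz^k,\quad b=\frac BQ=\sum_{k\ge1}b_kz^k,$$

and let $\bar a=a'(1)$, $\bar b=b'(1)=q(1)$ and $\bar c=c'(1)$. The projection step is equivalent to $y_n\in C$ and

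$$\langle(qv)_n+(cg)_n,\,y_n-y\rangle\le0\qquad\forall y\in C.\tag{3.1}$$

**Definition 3.3** The method is *convergent* on a class of problems, posed in arbitrary real Hilbert spaces, if there are $\mu,K>0$ with the following property. For every problem in the class, every $\lambda\in(0,\mu/L]$, all starting points and every $u\in\mathcal S_D$,

$$\sup_n\|x_n-u\|^2+\sum_{n\ge1}\|v_n\|^2\le K\Lambda^2,\qquad \Lambda:=\lambda\|\mathcal Fu\|+\max_{-d\le j\le0}\|x_j-u\|.\tag{3.2}$$

Since $P_C$ is nonexpansive, the residual $\|y_n-P_C(y_n-\lambda\mathcal Fy_n)\|$ is at most a constant times $\sum_{j=0}^d\|v_{n-j}\|$. Thus (3.2) gives the usual rate $O(N^{-1/2})$ for the best of the first $N$ residuals.

The characterization uses three conditions on the method.

- **(Z)** When $\mathcal F=0$, every run satisfies $v_n\to0$, for every $H$ and $C$.
- **(D)** $D:=b''(1)+\bar b-2\bar b(\bar a+\bar c)>0$.
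- **(P)** $a_k\ge0$ for all $k$.

We call a method *stable* if it satisfies (Z).

**Lemma 3.4**

*(i) If (Z) holds, then $Q$ and $q$ have no zero in $|z|\le1$, and $\bar b>0$.*

*(ii) Suppose that $Q$ has no zero in $|z|\le1$, that all $b_k\ge0$, and that $\gcd\{k:b_k>0\}=1$. Then (Z) holds.*

*Proof* (i) Take $H=\mathbb C$ and $0<|z_0|\le1$. If $Q(z_0)=0$, then $z_0\neq1$ and $x_n=z_0^{-n}$ is a run for $C=\{0\}$. If $q(z_0)=0$, then $v_n=z_0^{-n}$ defines a run for $C=H$. Both contradict (Z). Since $Q(1)=1$, it follows that $q(0)=Q(0)>0$, and hence $q(1)>0$.

(ii) Let $\mathcal F=0$, $u\in C$ and $t_n=\|y_n-u\|^2$. Since $Bx=by$, the projection inequality and convexity give

$$t_n+\|(qv)_n\|^2\le\sum_kb_kt_{n-k}\qquad(n\ge1).$$

Summation yields $\sum_{n\ge1}\|(qv)_n\|^2\le\bar b\sup_{j\le0}t_j$. By the hypotheses, $q=Q(1-b)/(1-z)$ has no zero in $|z|\le1$. Hence $v_n\to0$. □

Under (Z), therefore, $a_k$ and $b_k$ decay exponentially and $w_n=\sum_ka_ky_{n-k}$. Condition (P) says that this combination is convex.

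The next lemma turns the qualitative condition (Z) into an inequality.

**Lemma 3.5** *If (Z) and (D) hold, there is a Laurent polynomial $M=1+\sum_{j}\pi_j(1-z^j)$, with all $\pi_j\ge0$, such that $M'(1)=\bar a+\bar c$ and*

$$\Phi_M:=\frac{\operatorname{Re}\big[(1-b)\overline M\big]}{|1-z|^2}>0\quad\text{on }\mathbb T,$$

*where the value at $z=1$ is defined by continuity.*

*Proof* For $j\in\mathbb Z$, let $\phi_j=\operatorname{Re}[(1-b)(1-z^{-j})]/|1-z|^2$. This function is continuous on $\mathbb T$, and $\phi_j(1)=j\bar b$. We claim that some finite nonnegative combination of the $\phi_j$ is strictly positive on $\mathbb T$.

Otherwise, the Hahn–Banach and Riesz theorems give a probability measure $\Pi$ on $\mathbb T$ with $\int\phi_j\,d\Pi\le0$ for all $j$. Regard $L^2(\Pi;\mathbb C)$ as a real Hilbert space. Choose a two-sided sequence $\{x_n\}$ in it with increments $v_n(z)=z^{-n}/Q(z)$, and put $y=Qx$. Then

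$$(qv)_n=z^{-n}\frac{1-b}{1-z},\qquad y_n-y_{n-j}=z^{-n}\frac{1-z^j}{1-z}.$$

Thus $\langle(qv)_n,y_n-y_{n-j}\rangle=\int\phi_j\,d\Pi\le0$ for all $n$ and $j$. By (3.1), $\{x_n\}$ is a run for $\mathcal F=0$ and $C=\overline{\operatorname{conv}}\{y_n:n\in\mathbb Z\}$. Its increments have constant positive norm, contrary to (Z). This proves the claim.

Let $\sum\pi_j\phi_j>0$. Evaluation at $1$ gives $\sum j\pi_j>0$. After multiplying the weights by a large number, we have

$$\Phi_0:=\frac{\operatorname{Re}(1-b)}{|1-z|^2}+\sum\pi_j\phi_j>0\ \text{ on }\mathbb T,\qquad t:=\bar a+\bar c+\sum j\pi_j\ge0.$$

Now add $t/J$ to $\pi_{-J}$. The resulting $M$ satisfies $M'(1)=\bar a+\bar c$ and $\Phi_M=\Phi_0+t\phi_{-J}/J$.

We have $|\phi_{-J}|/J\le|q/Q|$, and the continuous function $\Phi_0-t|q/Q|$ equals $D/2>0$ at $z=1$. Hence $\Phi_M>0$ on an arc about $1$ that does not depend on $J$. Off this arc, $\phi_{-J}/J\to0$ uniformly. Any large $J$ therefore works. □

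In the next two lemmas, $K,J,\gamma,\mu$ are positive constants that depend only on the method. We enlarge $K,J$ and reduce $\mu\le1$ as needed.

**Lemma 3.6** *Assume (Z) and (D). Let $\lambda L\le\mu$, $u\in C$ and $f\in H$. Then, for $n\ge J$,*

$$E_{n+1}+2\gamma\|v_n\|^2+\langle f,y_n-u\rangle+\langle g_n-f,w_n-u\rangle\le E_n.\tag{3.3}$$

*Here, with $p_n=(qx)_n/\bar b$, the quantity $E_n-\frac{\bar b}2\|p_{n-1}-u\|^2$ is a fixed finite linear combination of terms*

$$\langle v_{n+i},v_{n+j}\rangle,\qquad\langle g_{n+i}-f,x_{n+j}-u\rangle,\qquad\langle f,y_{n+j}-u\rangle.\tag{3.4}$$

*Proof* Take $M$ from Lemma 3.5. Use (3.1) at $y=u$ with weight $1$, and at $y=y_{n-j}$ with weight $\pi_j$. Adding these inequalities gives

$$\langle(qv)_n+(cg)_n,(My)_n-u\rangle\le0.\tag{3.5}$$

Define a Laurent polynomial $U$ by $MQ-(1+z)q/(2\bar b)=(1-z)U$. Since $(qv)_n=\bar b(p_n-p_{n-1})$,

$$\langle(qv)_n,(My)_n-u\rangle=\tfrac{\bar b}2\big(\|p_n-u\|^2-\|p_{n-1}-u\|^2\big)+\langle(qv)_n,(Uv)_n\rangle.$$

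The number $(1+z)/(1-z)$ is purely imaginary on $\mathbb T\setminus\{1\}$. Hence $\operatorname{Re}(\overline qU)=|Q|^2\Phi_M\ge3\gamma$ on $\mathbb T$ for some $\gamma>0$. By Lemma 2.3(ii), the last inner product is at least $3\gamma\|v_n\|^2$ up to a telescoping term.

Since $M'(1)=\bar a+\bar c$, the Laurent polynomial $c^*MQ-A=Q(c^*M-a)$ has a double zero at $1$. Write it as $(1-z)(1-z^{-1})T$. Lemma 2.3(i) gives

$$\langle(cg)_n,(My)_n-u\rangle\simeq\langle f,y_n-u\rangle+\langle g_n-f,w_n-u\rangle+\langle g_n-g_{n-1},(Tv)_n\rangle.$$

Fix $\mu_0>0$ with $\mu_0(\max_{\mathbb T}|A|^2+\max_{\mathbb T}|T|^2)\le2\gamma$. For $\mu\le\mu_0$, the last term is at least

$$-\tfrac{\mu_0}2\big(\|(Av)_n\|^2+\|(Tv)_n\|^2\big).$$

By Lemma 2.3(ii), this is at least $-\gamma\|v_n\|^2$ up to a telescoping term. Substitution in (3.5) proves (3.3). □

The quantity $E_n$ involves future iterates and need not be nonnegative. Boundedness therefore requires a separate argument.

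**Lemma 3.7** *Assume (Z) and (D). If $\mathcal F$ is monotone on $H$, or if (P) holds, then (3.2) holds for $\lambda L\le\mu$.*

*Proof* Let $u\in\mathcal S_D$, and put

$$\Sigma_N=\sum_{n=1}^N\|v_n\|^2,\qquad \Lambda_n=\lambda\|\mathcal Fu\|+\max_{0\le j\le d}\|x_{n-j}-u\|.$$

Nonexpansiveness of $P_C$ gives $\Lambda_{n+1}\le K\Lambda_n$.

*Step 1: the operator terms.* In the monotone case take $f=\lambda\mathcal Fu$. Both inner products in (3.3) are then nonnegative, and we set $\epsilon_n=0$.

Under (P) take $f=0$, and define

$$\tilde w_n=\sum_{k<n}a_ky_{n-k}+\sum_{k\ge n}a_ku\in C.$$

Then $\|w_n-\tilde w_n\|\le K\vartheta^n\Lambda$, where $\vartheta\in(0,1)$ depends only on the method. By Lipschitz continuity,

$$\langle g_n,w_n-u\rangle\ge\lambda\langle\mathcal F\tilde w_n,\tilde w_n-u\rangle-\epsilon_n\ge-\epsilon_n,\qquad\epsilon_n:=K\vartheta^n\Lambda(\Lambda+\|w_n-u\|).\tag{3.6}$$

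Since $\|w_n-u\|\le K(\Lambda+\sum_{k=1}^n\|v_k\|)$, Young's inequality gives $\sum_{n=1}^N\epsilon_n\le K\Lambda^2+\gamma\Sigma_N$.

*Step 2: a dichotomy.* Put $V=(\Sigma_{N+J}-\Sigma_{N-J})^{1/2}$. By (3.4),

$$\big|E_{N+1}-\tfrac{\bar b}2\|x_N-u\|^2\big|\le K\big(\Lambda+\mu\|x_N-u\|+V\big)\big(\|x_N-u\|+V\big).$$

For small $\mu$, summation of (3.3) therefore gives

$$\|x_N-u\|^2+\Sigma_N\le K_1\Lambda^2+K_1(\Sigma_{N+J}-\Sigma_{N-J})\qquad(N\ge J).\tag{3.7}$$

If $\Sigma_N\le2K_1\Lambda^2$ for all $N$, then (3.2) follows. Otherwise, (3.7) gives $\Sigma_{N+J}\ge(1+\frac1{2K_1})\Sigma_{N-J}>0$ for all large $N$. In that case

$$\limsup_n\Lambda_n^{1/n}\ge r_0:=\big(1+\tfrac1{2K_1}\big)^{1/(4J)}>1.\tag{3.8}$$

The constants $K_1$ and $r_0$ remain valid when $\mu$ is reduced.

*Step 3: exclusion of (3.8).* For $\mathcal F=0$, condition (Z) excludes (3.8). Hence every run with $\mathcal F=0$ stays within $K_2\max_{-d\le j\le0}\|x_j-u\|$ of $u$, for a constant $K_2\ge1$.

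Choose $N_0$ with $(K_2+1)^{1/N_0}<r_0$. Compare the given run, from time $n$ on, with the run for the zero operator that has the same $d+1$ latest points. During $N_0$ steps they differ by at most $K'(\lambda\|\mathcal Fu\|+\mu\Lambda_n)$, where $K'$ depends only on $N_0$ and the method. For $\mu\le1/K'$ we obtain

$$\Lambda_{n+N_0}\le(K_2+1)\Lambda_n+(K'+1)\lambda\|\mathcal Fu\|.$$

This excludes (3.8). □

We turn to the necessity of (P). The orbits constructed below travel slowly around a loop while making small jumps off a face of $C$. A negative weight $a_k$ converts each jump into an evaluation beyond that face. There the operator pushes outward and restores the distance to the solution that was lost elsewhere.

Assume (Z), and suppose that some $a_k<0$. Write points of $\mathbb R^3=\mathbb C\times\mathbb R$ as $(\xi,h)$, with $\xi=re^{i\alpha}$. The Laurent series of $1/c$ and $\mathsf e:=(1-b)/c$ on $\mathbb T$ have exponentially decaying coefficients. Moreover, $\mathsf e$ vanishes on $\mathbb T$ only at $1$, and $\mathsf e'(1)=-\bar b$.

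Let $I_n$ be $1$ when an integer $P$ divides $n$, and $0$ otherwise. Fix $P$ so large that the periodic sequence $Z=aI$ has a negative entry. Let $\bar Z>0$ be the mean of $Z^-=\max\{-Z,0\}$. The discrete Fourier transform provides a real $P$-periodic sequence $X$ with

$$\mathsf eX=Z^--\bar Z.$$

Take smooth $2\pi$-periodic functions $p_0$, $\chi\ge0$, $m_0\ge0$ and $1\le\psi\le10$. Require $\psi=1$ on $\operatorname{supp}\chi$ and $\psi=10$ near $\operatorname{supp}m_0$. Let $\eta,\sigma>0$ satisfy

$$\int_0^{2\pi}p_0=\sigma\eta\bar Z\int_0^{2\pi}\chi,\tag{3.9}$$

and put

$$R(\alpha)=\exp\int_0^\alpha(p_0-\sigma\eta\bar Z\chi),\qquad s(\alpha)=\varepsilon^{\psi(\alpha)}.$$

By (3.9), $R$ is periodic. We let $\varepsilon\to0$ with the other data fixed. The symbol $O^*$ denotes a bound, uniform in $n$, that may contain a power of $\log(1/\varepsilon)$.

**Lemma 3.8** *For arbitrarily small $\varepsilon$ there are angles $\alpha_n$ and sequences with a common period,*

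$$y_n=\big(R(\alpha_n)e^{i\alpha_n}(1+\varepsilon\sigma\eta\chi_nX_n),\ \varepsilon\eta\chi_nI_n\big),$$
$$w_n=(\xi_n,h_n),\qquad g_n=\hat s_n\big((i+\hat p_n)\xi_n,\ \hat m_n\big),$$

*where $\chi_n=\chi(\alpha_n)$, with the following properties.*

*(i) They form a periodic run of Algorithm 3.2 whenever $C\subset\{h\ge0\}$ contains every $y_n$ and $\lambda\mathcal Fw_n=g_n$ for all $n$.*

*(ii) The angles $\hat\alpha_n=\arg\xi_n$ make one turn per period. With $s_n=s(\alpha_n)$,*

$$\begin{aligned}&\hat\alpha_n=\alpha_n+O(s_n),\qquad\hat\alpha_n-\hat\alpha_{n+1}=s_n/\bar b+O^*(s_n^2),\qquad\hat s_n=s_n+O^*(s_n^2),\\&|\xi_n|=R(\hat\alpha_n)\big(1+\varepsilon\sigma\eta\chi_n(aX)_n\big)+O^*(s_n^2),\qquad h_n=\varepsilon\eta\chi_nZ_n+O^*(s_n^2),\\&\hat p_n=p_0(\hat\alpha_n)+\sigma\min\{h_n,0\}/\varepsilon+O^*(s_n),\\&\hat m_n=\varepsilon^9m_0(\alpha_n)/\hat s_n-\eta\chi_n(\mathsf eI)_n+O^*(s_n).\end{aligned}$$

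*Proof* Solve $\bar b\,\alpha'(t)=-s(\alpha(t))$. The time for one turn is continuous in $\varepsilon$ and tends to infinity as $\varepsilon\to0$. Choose $\varepsilon$ so that it is a multiple of $P$. Put $\alpha_n=\alpha(n)$, define $y_n$ as stated, and set

$$\nu_n=\big(0,\ \varepsilon^9m_0(\alpha(n-\bar c))\big),\qquad x=Q^{-1}y,\qquad w=ay,\qquad g=-\mathsf ey+c^{-1}\nu.$$

Then $(Bx)_n-(cg)_n=y_n-\nu_n$. For small $\varepsilon$, the height of $y_n$ is zero whenever $\nu_n\ne0$. Hence $P_C(y_n-\nu_n)=y_n$, which proves (i).

The logarithmic derivative of $s(\alpha(t))$ is $O^*(s)$, so $s(\alpha(n+t))\le s_ne^{o(1)|t|}$. For a fixed smooth periodic function $f$, the first two derivatives of $f(\alpha(t))$ are $O(s)$ and $O^*(s^2)$. The derivative of $\varepsilon(\chi f)(\alpha(t))$ is $O(s^2)$, because $s=\varepsilon$ on $\operatorname{supp}\chi$. For an exponentially decaying kernel $k$ and a bounded sequence $Y$, Taylor's formula thus gives

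$$\sum_jk_jf(\alpha(t-j))=k(1)f(\alpha(t))-k'(1)\tfrac d{dt}f(\alpha(t))+O^*\big(s(\alpha(t))^2\big),$$
$$\sum_jk_j\,\varepsilon(\chi f)(\alpha_{n-j})Y_{n-j}=\varepsilon(\chi f)(\alpha_n)(kY)_n+O^*(s_n^2).$$

The curve $\Gamma(t)=R(\alpha(t))e^{i\alpha(t)}$ satisfies $\bar b\,\Gamma'=-s(i+p_0-\sigma\eta\bar Z\chi)\Gamma$. Using also $\mathsf eX=Z^--\bar Z$, we obtain, with errors $O^*(s_n^2)$,

$$w_n=\Big(\Gamma(n-\bar a)\big(1+\varepsilon\sigma\eta\chi_n(aX)_n\big),\ \varepsilon\eta\chi_nZ_n\Big),$$
$$g_n=\Big(s_n\Gamma(n)\big(i+p_0(\alpha_n)-\sigma\eta\chi_nZ_n^-\big),\ \varepsilon^9m_0(\alpha_n)-\varepsilon\eta\chi_n(\mathsf eI)_n\Big).$$

In particular, $\hat\alpha_n=\alpha(n-\bar a)+O^*(s_n^2)$. Dividing the first component of $g_n$ by $\xi_n$, and using $s_n\le\varepsilon$, gives (ii). □

**Theorem 3.9** *Suppose that (Z) holds and (P) fails. For all $\lambda,L>0$ there is an $L$-Lipschitz problem in $\mathbb R^3$ of each of the following kinds, on which Algorithm 3.2 has a nonconstant periodic run with no $y_n$ in $\mathcal S$.*

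*(i) $C$ is compact, $\mathcal F$ is strongly pseudomonotone and nowhere zero on $C$, and $\mathcal S=\mathcal S_D=\{0\}$.*

*(ii) $C$ is a half-space, $\mathcal F$ is quasimonotone on all of $\mathbb R^3$, and $0\in\mathcal S_D$.*

*Proof* Both operators are built from nonnegative multiples of a field

$$G=\big((i+p)\xi,\ m\big)$$

with real functions $p$ and $m$. Constants $K_0$ depend only on the method, and constants $K_\eta$ may also depend on $\eta$.

**Part (i).** Choose $\eta$ small and then $\varepsilon$ small. Apply Lemma 3.8 with $\chi=\psi=1$, $m_0=0$, $p_0=\eta^2$ and $\sigma=\eta/\bar Z$. Then $R=1$.

Use the angular variable $\varphi=\alpha+\eta^2\log r$. Its values at consecutive points $w_n$ decrease by at least $\varepsilon/(2\bar b)$. Let $\Theta(r)$ be a smooth cutoff that is $0$ for $r\le1/2$ and $1$ for $r\ge3/4$. On the cylinder $\{r\le2,\ |h|\le\varepsilon\}$ put

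$$p=\eta^2+\frac{\sigma\min\{h,0\}}\varepsilon+\Theta\tilde p(\varphi),\qquad m=\eta+\frac{\eta h}\varepsilon+\Theta\tilde m(\varphi),\qquad\lambda\mathcal F=\varepsilon\big(1+\Theta\tilde s(\varphi)\big)G.$$

Choose smooth periodic $\tilde s,\tilde p,\tilde m$ so that $\lambda\mathcal Fw_n=g_n$. By Lemma 3.8, we may take them bounded by $O^*(\varepsilon)$, $O^*(\varepsilon)$ and $K_0\eta$, respectively, with derivative bounds larger by a factor $K_0/\varepsilon$. Then $\lambda\mathcal F$ is $K_0\eta$-Lipschitz, and $K_0\eta\le\lambda L$ for small $\eta$. Extend $\mathcal F$ to $\mathbb R^3$ by composing it with the projection onto the cylinder.

Let $C=\{r\le2,\ 0\le h\le\varepsilon\}$. On $C$ the field $G$ is smooth and nowhere zero. Let $v=(v',v'')\neq0$ be orthogonal to $G$ at a point of $C$. Since $\langle(i+\eta^2)\xi,v'\rangle=r^2d\varphi(v)$,

$$|d\varphi(v)|\le O^*(\varepsilon)|v'|+K_0\eta|v''|\qquad\text{when }r\ge1/2.$$

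Consequently, at every point of $C$,

$$\begin{aligned}\langle G'v,v\rangle&=p|v'|^2+dp(v)\langle\xi,v'\rangle+dm(v)\,v''\\&\ge\frac{\eta^2}2|v'|^2+\frac\eta{2\varepsilon}|v''|^2-O^*(1)|v'||v''|>0.\end{aligned}$$

By compactness there are $c_1,c_2>0$ such that $\langle G'v,v\rangle\ge c_1-c_2\langle G,v\rangle^2$ on $C$ for all unit vectors $v$. Along a segment in $C$, the function $f(t)=\langle G(x+tv),v\rangle$ therefore satisfies $f'\ge c_1-c_2f^2$. If $f(0)\ge0$, comparison gives

$$f(t)\ge\sqrt{c_1/c_2}\,\tanh(\sqrt{c_1c_2}\,t).$$

Since $C$ is bounded, $G$ is strongly pseudomonotone on $C$, and so is $\mathcal F$. Finally, $\mathcal F(0)$ is a positive multiple of $(0,1)$. Hence $0$ is a solution, and it is the only one.

**Part (ii).** We choose small parameters in the order $\eta,\ell,\varepsilon$. When we write $|\alpha|$, the angle is taken in $(-\pi,\pi]$.

*Step 1: the operator.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Take

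$$p_0=\ell^2+5\ell\chi_0(\alpha/\ell),\qquad\chi=\chi_0(4\alpha/\ell),\qquad\psi=10-9\chi_0(2\alpha/\ell).$$

Define $\sigma$ by (3.9). Then $\sigma\eta\le K_0\ell$ and $|R-1|+|R'|\le K_0\ell$. Let $0\le m_0\le3\sigma$ equal $3\sigma$ on the arc $[\pi-\ell,\frac{3\pi}2+\ell]$ and vanish outside the arc $[\pi-2\ell,5]$. In particular, $m_0=0$ for $|\alpha|\le1.25$. Apply Lemma 3.8 with these data.

Put $\omega=r^2/2$, $\Omega=R^2/2$ and $k(\alpha)=\eta/\varepsilon+\varepsilon^{-4}(1-\chi_0(2\alpha))$. Define

$$p=p_0(\alpha)+\tilde p(\alpha)+\frac{\sigma\min\{h,0\}+\ell^{3/2}(\omega-\Omega(\alpha))}\varepsilon,\qquad m=\frac{m_0(\alpha)}\varepsilon+\tilde m(\alpha)+k(\alpha)h.$$

Here $\tilde p,\tilde m$ are piecewise linear with nodes $\hat\alpha_n$, and are chosen so that $p(w_n)=\hat p_n$ and $m(w_n)=\hat m_n$.

By Lemma 3.8, $|\tilde p(\hat\alpha_n)|\le K_0\ell^{5/2}\chi_n+O^*(s_n)$. Likewise, $|\tilde m(\hat\alpha_n)|\le K_0\eta\chi_n+O^*(s_n)$ when $|\hat\alpha_n|\le1.24$, and $\tilde m(\hat\alpha_n)=O^*(s_n/\varepsilon)$ otherwise. The node spacing is asymptotic to $s_n/\bar b$, and $s_n=\varepsilon$ when $\chi_n\ne0$. It follows that:

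- $|\tilde p|\le K_0\ell^{5/2}$ and $|\tilde m|\le K_0\eta$;
- for fixed $(\omega,h)$, the function $p$ is $K_0\ell^{5/2}/\varepsilon$-Lipschitz in $\alpha$;
- $\tilde m$ is $K_0\eta/\varepsilon$-Lipschitz on $|\alpha|\le1.2$, and $O^*(1/\varepsilon)$-Lipschitz everywhere.

Let $\hat s(\alpha)$ interpolate the values $\hat s_n$ linearly. Then $\hat s/s\to1$ uniformly and $\hat s'=O^*(s)$. With $W=s/\sqrt\eta+\varepsilon^6$, set

$$\Theta=\min\Big\{1,\ \Big(2-\frac{|h|+|\omega-\Omega(\alpha)|}{W(\alpha)}\Big)_+\Big\},\qquad\lambda\mathcal F=\hat s\,\Theta\,G,\qquad C=\{h\ge0\}.$$

The operator vanishes outside the thin tube $\mathcal U=\operatorname{supp}\Theta$. We have $\Theta=1$ at every $w_n$ and every $y_n$. Thus $\lambda\mathcal Fw_n=g_n$. No $y_n$ is a solution, because the horizontal component of $\mathcal Fy_n$ is nonzero.

On $\mathcal U$ the following bounds hold:

$$|h|\le3\varepsilon/\sqrt\eta,\qquad|p|\le K_\eta\ell,\qquad|m-m_0/\varepsilon|\le K_0\sqrt\eta;\tag{3.10}$$
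$$p\ge4\ell+\sigma\min\{h,0\}/\varepsilon\quad\text{if }|\alpha|\le\ell;\tag{3.11}$$
$$p\ge\ell^2/2\ \text{ and }\ |h|\le3\varepsilon^6\quad\text{if }|\alpha|\ge\ell.\tag{3.12}$$

*Step 2: the Lipschitz constant and the dual solution.* On $\mathcal U\cap\{|\alpha|\le1/2\}$ we have, almost everywhere,

$$|G|\le2,\qquad |G'|\le K_0\eta/\varepsilon,\qquad |\nabla\Theta|\le K_0/W+O^*(1).$$

Hence $|\lambda\mathcal F'|\le K_0\sqrt\eta$ there. On the rest of $\mathcal U$ we have $\hat s=O(\varepsilon^{10})$, $G=O(\varepsilon^{-1})$, $G'=O(\varepsilon^{-4})$ and $\nabla\Theta=O(\varepsilon^{-6})$, so $\lambda\mathcal F'=o(1)$. Thus $\mathcal F$ is $L$-Lipschitz for small $\eta$.

For $x\in\mathcal U\cap C$, (3.10)–(3.12) give $\langle Gx,x\rangle=pr^2+mh\ge\ell^2/4-O(\varepsilon)>0$. Hence $0\in\mathcal S_D$.

*Step 3: quasimonotonicity.* Suppose that $x,x'\in\mathcal U$ satisfy $\langle Gx,x'-x\rangle>0$ and $\langle Gx',x-x'\rangle>0$. In this step, primes denote values at $x'$. Put

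$$\Delta=\alpha'-\alpha\in(-\pi,\pi],\qquad\Delta_\omega=\omega-\omega',\qquad\Delta_h=h-h',$$
$$\kappa=\langle\xi,\xi-\xi'\rangle,\qquad\kappa'=\langle\xi',\xi'-\xi\rangle.$$

The two inequalities become

$$p\kappa+m\Delta_h<rr'\sin\Delta<-p'\kappa'+m'\Delta_h.\tag{3.13}$$

*Case I: $|\Delta|\le\pi/2$.* We have $|\kappa|+|\kappa'|\le K_0(|\Delta|+|\Delta_\omega|)$. Hence (3.10) and (3.13) give

$$|\Delta|\le K_\eta\ell|\Delta_\omega|+K_0\max\{|m|,|m'|\}\,|\Delta_h|.\tag{3.14}$$

In particular $|\Delta|\le K_\eta\ell<0.1$. The outer inequality in (3.13) says that

$$\Xi:=\tfrac{p+p'}2|\xi-\xi'|^2+(p-p')\Delta_\omega+(m-m')\Delta_h<0.$$

Suppose first that $|\alpha|,|\alpha'|\le1.2$. Then $|m|,|m'|\le K_0\sqrt\eta$. Also $(k(\alpha)-k(\alpha'))h'=O(\varepsilon^2)|\Delta|$ by (3.12). The Lipschitz bounds of Step 1, followed by (3.14), yield

$$\begin{aligned}\varepsilon\Xi&\ge\ell^{3/2}\Delta_\omega^2+\eta\Delta_h^2-\sigma|\Delta_\omega\Delta_h|-K_0|\Delta|\big(\ell^{5/2}|\Delta_\omega|+\eta|\Delta_h|\big)-O(\varepsilon)|\xi-\xi'|^2\\&\ge\tfrac12\ell^{3/2}\Delta_\omega^2+\tfrac12\eta\Delta_h^2-K_\eta\ell|\Delta_\omega\Delta_h|\ \ge0.\end{aligned}$$

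The last inequality holds because $K_\eta^2\ell^2\le\eta\ell^{3/2}$ for small $\ell$.

Otherwise $|\alpha|,|\alpha'|\ge1$. Then $k(\alpha)=k(\alpha')\ge\varepsilon^{-4}$ and $|m|,|m'|\le1/\varepsilon$. The same calculation gives

$$\varepsilon\Xi\ge\tfrac12\ell^{3/2}\Delta_\omega^2+\tfrac12\varepsilon^{-3}\Delta_h^2-O^*(\varepsilon^{-1})|\Delta_\omega\Delta_h|\ge0.$$

Both alternatives contradict $\Xi<0$.

*Case II: $|\Delta|>\pi/2$.* Now $0.9\le\kappa,\kappa'\le2.1$. If $|\alpha|,|\alpha'|\ge\ell$, then (3.12) and (3.13) give $0.9\ell^2\le O(\varepsilon^5)$, which is false.

By symmetry we may therefore assume $|\alpha|<\ell$, so that $|\alpha'|>\ell$. Put $\zeta=h/\varepsilon$. Then $m\Delta_h=O(\varepsilon)$ and $m'\Delta_h=m_0(\alpha')\zeta+O(\varepsilon)$. From (3.11)–(3.13),

$$3.5\ell+3\sigma\min\{\zeta,0\}<rr'\sin\Delta<m_0(\alpha')\zeta.\tag{3.15}$$

If $\zeta\le0$, then $\sin\Delta<0$. So $\alpha'$ lies in the arc $(\pi-\ell,\frac{3\pi}2+\ell)$, where $m_0=3\sigma$. This contradicts (3.15).

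If $\zeta>0$, then $\sin\Delta>3\ell$. So $\alpha'$ lies in the arc $(\frac\pi2-\ell,\pi-2\ell)$, where $m_0=0$. This again contradicts (3.15).

Thus $G$ is quasimonotone on $\mathcal U$. Since $\mathcal F$ is a nonnegative multiple of $G$ on $\mathcal U$ and is zero elsewhere, $\mathcal F$ is quasimonotone on $\mathbb R^3$. □

**Theorem 3.10** (Equivalence theorem) *Let Assumption 3.1 hold.*

*(a) Algorithm 3.2 is convergent on the problems with $\mathcal F$ monotone on $H$ if and only if (Z) and (D) hold.*

*(b) The following are equivalent:*

1. *Conditions (Z), (D) and (P) hold.*
2. *The method is convergent on all problems with $\mathcal S_D\ne\emptyset$.*
3. *It is convergent on those with $\mathcal F$ quasimonotone on $H$.*
4. *It is convergent on those with $\mathcal F$ pseudomonotone on $C$.*

*Proof* Sufficiency is Lemma 3.7. Every class contains the zero operator, so (Z) is necessary.

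Assume (Z). Every class also contains the problem $C=H=\mathbb C$, $\lambda\mathcal Fx=i\varepsilon x$. For this problem, $x_n=e^{nt}$ is a run if $(1-b)/(ac)=-i\varepsilon$ at $z=e^{-t}$. Expansion at $t=0$ turns this equation into

$$\bar bt-\tfrac12Dt^2+O(t^3)=-i\varepsilon.$$

For small $\varepsilon$ it has a solution

$$t=-\frac{i\varepsilon}{\bar b}-\frac{D\varepsilon^2}{2\bar b^3}+O(\varepsilon^3).$$

If $D<0$, this run is unbounded. If $D=0$, then $\sum\|v_n\|^2$ is at least a positive multiple of $1/\varepsilon$, while $\Lambda\to1$. In both cases (3.2) fails, so (D) is necessary.

Finally, Theorem 3.9 shows that each of the statements 2, 3 and 4 implies (P). □

**Theorem 3.11** *Assume (Z) and (D), and let $\lambda L\le\mu$ with $\mu$ as in Lemma 3.7. Then $\{x_n\}$ converges weakly to a point of $\mathcal S_D$ in each of the following cases:*

*(i) $\mathcal F$ is monotone on $H$.*

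*(ii) (P) holds, $\mathcal F$ is quasimonotone on $H$ and nowhere zero on $C$, and $\|\mathcal F\|$ is sequentially weakly lower semicontinuous on $C$.*

*(iii) (P) holds, $\dim H<\infty$, and $\mathcal F$ is pseudomonotone on $C$.*

*Proof* Let $u\in\mathcal S_D$, and take $f$ and $\epsilon_n$ as in Lemma 3.7. The sequence $E_n+\sum_{k\ge n}\epsilon_k$ is bounded and eventually nonincreasing. Hence $E_n$ converges, and both inner products in (3.3) tend to zero. Since $v_n\to0$, all the terms in (3.4) tend to zero. Therefore $\lim\|x_n-u\|$ exists.

Let $x_{n_k}\rightharpoonup x^*$. Then $y_{n_k}\rightharpoonup x^*$, so $x^*\in C$. For every $y\in C$, (3.1) gives

$$\liminf_n\langle\mathcal Fy_n,y-y_n\rangle\ge0.$$

In case (i), monotonicity yields $\langle\mathcal Fy,y-x^*\rangle\ge0$. In case (iii), continuity yields $x^*\in\mathcal S=\mathcal S_D$.

In case (ii) we use the argument of [9, 16]. We have $\liminf\|\mathcal Fy_{n_k}\|\ge\|\mathcal Fx^*\|>0$. Hence there are numbers $t_k\to0$ such that the points $y^k=y+t_k\mathcal Fy_{n_k}$ satisfy $\langle\mathcal Fy_{n_k},y^k-y_{n_k}\rangle>0$ for large $k$. Quasimonotonicity gives $\langle\mathcal Fy^k,y^k-y_{n_k}\rangle\ge0$, and in the limit $\langle\mathcal Fy,y-x^*\rangle\ge0$.

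In every case $x^*\in\mathcal S_D$, and Lemma 2.2 applies. □

## 4 Linear convergence

Theorem 3.9(i) shows that strong pseudomonotonicity on $C$ cannot compensate for the failure of (P). When all three conditions hold, it gives a linear rate with no change of parameters.

**Theorem 4.1** *Assume (Z), (D) and (P), and let $\lambda L\le\mu$. Suppose that $\mathcal F$ is $\varrho$-strongly pseudomonotone on $C$, where $0<\varrho\le L$, and let $u$ be the solution. There is $c_0>0$, depending only on the method, such that*

$$\limsup_n\|x_n-u\|^{1/n}\le1-c_0\lambda\varrho.$$

*Proof* Put

$$t_n=\lambda\langle\mathcal Fu,x_n-u\rangle,\qquad e_n=\|x_n-u\|^2+|t_n|,\qquad U_N=\sum_{|n-N|\le J}e_n.$$

Constants $K$ depend only on the method, while constants in $O(\cdot)$ may depend on the run.

Take $f=0$. By (3.4), $E_N\le KU_N$. As in the proof of Theorem 3.11, $\lim E_n\ge0$. Strong pseudomonotonicity improves (3.6) to

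$$\langle g_n,w_n-u\rangle\ge\lambda\varrho\|\tilde w_n-u\|^2-O(\vartheta^n).$$

Sum (3.3) from $N$ to infinity, and use $\|x_n-\tilde w_n\|\le K\sum_{j=0}^d\|v_{n-j}\|+O(\vartheta^n)$. Since $\lambda\varrho\le1$, this gives

$$\lambda\varrho\sum_{n\ge N}\|x_n-u\|^2\le KU_N+O(\vartheta^N).\tag{4.1}$$

Next, (3.1) with $y=u$ implies

$$0\le(Qt)_n=\lambda\langle\mathcal Fu,y_n-u\rangle\le K\sum_{j=0}^d\|x_{n-j}-u\|^2.$$

The coefficients of $1/Q$ are absolutely summable, so

$$\sum_{n\ge N}|t_n|\le K\sum_{n\ge N}\|x_n-u\|^2+KU_N.\tag{4.2}$$

Let $T_N=\sum_{n\ge N}e_n$, which is finite by (4.1) and (4.2). These two inequalities give

$$\lambda\varrho\,T_{N+J+1}\le K(T_{N-J}-T_{N+J+1})+O(\vartheta^N).$$

Hence

$$\limsup_N T_N^{1/N}\le\max\big\{\vartheta,\ (1+\lambda\varrho/K)^{-1/(2J+1)}\big\}.$$

Since $\|x_N-u\|^2\le T_N$, the assertion follows. □

For $\lambda=\mu/L$, the rate is $1-c_0\mu\varrho/L$. This dependence on $\varrho/L$ has the optimal order even for strongly monotone problems [1].

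## 5 Illustrations

**Example 5.1** (Inertia in place of the contraction step) Consider (1.2) with $0<\rho\le1$ and $r$ inertial terms:

$$w_n=x_{n-1}+\sum_{j=1}^r\theta_j(x_{n-j}-x_{n-j-1}).$$

For quasi-nonexpansive maps, iterations on such combinations are studied in [2], following Mann [14]. The map $P_C(I-\lambda\mathcal F)$ need not be quasi-nonexpansive. In the notation of Algorithm 3.2,

$$A=B=z+(1-z)\sum_j\theta_jz^j,\quad Q=\frac{1-(1-\rho)A}\rho,\quad c=1,\quad a=b=\frac{\rho A}{1-(1-\rho)A}.$$

*This method is convergent on quasimonotone problems if and only if $(a_k)$ is a probability distribution, its support has greatest common divisor $1$, and its standard deviation exceeds its mean.*

To see this, note that $A$ and $Q$ have no common zero. If $(a_k)$ is a probability distribution, then $Q$ has no zero in $|z|\le1$. In that case (Z) is equivalent to the divisor condition, by the two parts of Lemma 3.4. Also $D=\sum k^2a_k-2\bar a^2$ is the variance minus the squared mean. Conversely, (Z) and (P) make $(a_k)$ a probability distribution. Now apply Theorem 3.10.

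*One inertial term.* Expanding $(1-b)/a=(1-A)/(\rho A)$ at $z=1$ gives, for $(\theta_1,\theta_2)=(\theta,\delta)$,

$$\rho D=1-3\theta-5\delta-2(1-\theta-\delta)^2.\tag{5.1}$$

For $\delta=0$ this equals $-(2\theta^2-\theta+1)<0$. No choice of $\theta$ and $\rho$ is convergent.

*Two inertial terms.* With $t=\theta+\delta$, condition (D) reads $-2\delta>2t^2-t+1$. It forces $\delta<-7/16$ and $\theta>7/16$. The sign pattern proposed in [16] is therefore necessary. A convergent choice is

$$\theta=\tfrac34,\qquad\delta=-\tfrac12,\qquad\rho=\tfrac15.$$

Indeed, (5.1) equals $1/8$, and

$$1+4a(z)=\frac1{1-1.4z+z^2-0.4z^3}=\frac{1+1.4z+0.96z^2+0.344z^3}{1-0.0816z^4-0.04z^5-0.1376z^6}.$$

The last expression shows that $(a_k)$ is a probability distribution with $a_1>0$.

*No relaxation.* For $\rho=1$ the distribution is supported in $\{1,\dots,r+1\}$. If $r\le4$, then $k^2\le6k-5$ on its support, so $D\le6\bar a-5-2\bar a^2<0$. For $r=5$, the method

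$$w_n=\tfrac67x_{n-1}+\tfrac17x_{n-6},\qquad x_n=P_C(w_n-\lambda\mathcal Fw_n)$$

has $D=6/49$ and is convergent. Thus the minimum number of inertial terms without relaxation is five.

**Example 5.2** (Established methods) Each method in Table 1 satisfies (Z) by Lemma 3.4(ii). Theorem 3.10 then gives the last two columns.

**Table 1** Convergence in the sense of Definition 3.3

| Method | $a$ | $b$ | $c$ | $D$ | Monotone | Quasimonotone |
|---|---|---|---|---|---|---|
| Projected gradient | $z$ | $z$ | $1$ | $-1$ | no | no |
| (1.3) | $2z-z^2$ | $z$ | $1$ | $1$ | yes | no |
| (1.4) | $z$ | $z$ | $2-z$ | $1$ | yes | yes |
| (1.5), $\phi>1$ | $z$ | $\frac{(\phi-1)z}{\phi-z}$ | $1$ | $\frac{\phi(3-\phi)}{(\phi-1)^2}$ | iff $\phi<3$ | iff $\phi<3$ |

**Discussion.** The last row recovers the threshold of [20]. Methods (1.3) and (1.4) coincide for affine operators, yet only (1.4) is convergent on quasimonotone problems. By Theorem 3.9, reducing the step size does not repair (1.3).

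## 6 Conclusion

For the single-call methods of Assumption 3.1, convergence in the sense of Definition 3.3 is decided by (Z) and (D) on monotone problems. On quasimonotone problems with a dual solution, it is decided by (Z), (D) and (P). This also identifies a precise benefit of a negative second inertial coefficient: together with relaxation, it can replace the contraction step, which one inertial term cannot do.

The results concern constant coefficients and constant step sizes, and we have not optimized the bound $\mu$. The counterexamples are either pseudomonotone only on $C$, or quasimonotone on $H$ with zeros in $C$. We do not know whether (P) remains necessary for operators that are pseudomonotone on all of $H$, or that are quasimonotone on $H$ and nowhere zero on $C$.
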